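\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Q}{\mathcal Q}
\newcommand{\UU}{\mathcal U}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Wasserstein Exponential Smoothing from Two Draws per Period:\\
Strong Consistency and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
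Wasserstein exponential smoothing (WES) describes a time series of probability distributions through one parameter $\theta_*$.
Matsubara, Jiang, Tran and Chen proved that the minimum Wasserstein estimator of $\theta_*$ converges in probability when the distributions are observed exactly, the innovations are independent with four moments, and the search avoids the endpoints of $[0,1]$.
We remove all three restrictions.
We study a cross-Wasserstein loss, which equals their loss under exact observation and otherwise needs only two draws from each distribution.
Its global minimizer over $[0,1]$ converges almost surely under martingale-difference innovations with two moments.
We also prove a finite-sample error bound valid for all $\theta_*\in[0,1]$ and any number of draws from two upward.
When the initial distribution is fitted, the bound has order $\sqrt{\theta_*/T}+1/T$ over $T$ periods, and this order is locally minimax at every $\theta_*$.
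By contrast, the original loss is inconsistent for every fixed number of draws, and no estimator is consistent from one draw per period.

\medskip
\noindent\textbf{Keywords:} Distributional time series; Exponential smoothing; Sparse sampling; Minimax estimation; Martingales.
\end{abstract}

\section{Introduction}

A distribution that evolves over time is usually recorded through a finite sample in each period.
A monthly survey gives some incomes, and a trading day gives some returns.
The number of periods may be very large while the sample in each period stays small.
Estimation theory for such data should therefore allow the horizon to grow with the per-period sample size held fixed.

\citet{MJTC} introduced Wasserstein exponential smoothing (WES), in which a forecast distribution moves a fraction $\theta$ of the way toward each new observation.
Their main result, Theorem~2, states that the minimizer of the in-sample Wasserstein prediction loss converges in probability to the true parameter $\theta_*$.
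It assumes exactly observed distributions and independent innovation maps with bounded fourth moments and state-independent variance.
It also confines the search to a compact subset of $(0,1)$ known to contain $\theta_*$.

Two of these restrictions reflect real obstacles.
Empirical quantile functions are biased and noisy, and neither effect averages out in the prediction loss.
Moreover, as $\theta$ approaches zero the filter stops forgetting, the limiting loss diverges for $\theta_*>0$, and the uniform law of large numbers behind the existing proof fails.

This paper addresses both obstacles.
We split each sample in two, run the WES filter on each half, and minimize the inner product of the two residual sequences.
Under exact observation and with a fixed initial distribution, this is the original estimator.
Under sampling, it succeeds for two reasons specific to distributions on $\R$.
The bias of an empirical quantile function is linear in the true quantile function, so it leaves the smoothing parameter unchanged.
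In addition, gaps between quantiles of the latent predictor are nonnegative martingales.
This limits the sampling noise and forces the innovations to be visible in samples of any size.

We obtain three theorems.
Theorem~\ref{thm:strong} gives almost sure consistency over $[0,1]$ under martingale-difference innovations with two moments, from exact observations or from as few as two draws per period.
It contains Theorem~2 of \citet{MJTC}.
Theorem~\ref{thm:finite} gives a finite-sample bound whose constant depends on neither $\theta_*$ nor the number of draws.
Theorem~\ref{thm:lower} shows that the resulting rate $\sqrt{\theta_*/T}+1/T$ cannot be improved near any parameter value, even with exact observations.
We also show that splitting the sample, having a second draw and fitting the initial distribution each make an essential difference.

Section~\ref{sec:background} recalls the model and earlier work, and Section~\ref{sec:method} constructs the estimator.
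The results are stated in Section~\ref{sec:theory} and discussed in Section~\ref{sec:conclusion}.
All proofs are in the supplement.

\section{Background}\label{sec:background}

We begin with the model and the theorem to be improved, and then turn to the neighboring literature.

\subsection{Wasserstein Exponential Smoothing}

Let $H=L^2((0,1))$, with norm $\|\cdot\|$ and inner product $\ip{\cdot}{\cdot}$, and let $\Q\subset H$ be the closed convex cone of nondecreasing functions.
We identify a distribution having finite variance with its quantile function in $\Q$.
The Wasserstein distances $W_2$ and $W_1$ are then the $L^2$ and $L^1$ distances.
We write $\sd(\mu)$ or $\sd(U)$ for the standard deviation of a distribution $\mu$ with quantile function $U$.

\begin{definition}[WES Process]
Fix $\theta_*\in[0,1]$, a deterministic $U_0\in\Q$ and a filtration $(\F_t)$.
A WES process is an adapted sequence of nondecreasing random functions $V_t,U_t\in\Q$ satisfying
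\begin{equation}\label{eq:process}
V_t=U_{t-1}+F_t,\qquad U_t=U_{t-1}+\theta_*F_t .
\end{equation}
The distributions with quantile functions $V_t$ and $U_t$ are denoted by $\nu_t$ and $\mu_t$.
\end{definition}

\citet{MJTC} take $V_t=\mathcal E_t\circ U_{t-1}$ for independent random nondecreasing maps $\mathcal E_t$.
They require, for all $x\in\R$,
\begin{equation}\label{eq:old}
\begin{gathered}
\E[\mathcal E_t(x)-x]=0,\qquad
\E[(\mathcal E_t(x)-x)^2]=\sigma_t^2\le\sigma^2,\qquad
\E[(\mathcal E_t(x)-x)^4]\le\kappa,\\
T^{-1}\textstyle\sum_{t\le T}\sigma_t^2\to\bar\sigma^2>0 .
\end{gathered}
\end{equation}
Their filter is $U_t^\theta=(1-\theta)U_{t-1}^\theta+\theta V_t$, with a fixed starting value.
Their estimator minimizes $T^{-1}\sum_{t\le T}\|V_t-U_{t-1}^\theta\|^2$ over a compact set $\Omega\subset(0,1)$ containing $\theta_*$.
The simplest instance of \eqref{eq:old} is the \emph{Gaussian shift model}, in which $F_t$ is the constant function $\varepsilon_t$ and the $\varepsilon_t$ are independent $N(0,\sigma^2)$ variables.

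\subsection{Related Estimation Theory}

The nearest subsequent work is that of \citet{DHW}, who add trend and seasonality to WES.
They use conditionally centered innovations, as we do, and prove a risk decomposition and finite-horizon identification.

For Wasserstein autoregression, \citet{CLM} and \citet{ZM} control sampling error by letting the number of draws per distribution diverge.
With a fixed number of draws, empirical quantiles estimate expected order statistics rather than quantiles.
The resulting bias of empirical barycenters is studied by \citet{BGKL} and \citet{PSWG}.
The use of independent replicates to remove noise from second moments is classical in measurement-error models \citep{Fuller}; see \citet{SB05} for measurement-error corrections in autoregressions.
Our loss applies that idea to the WES filter.

Scalar exponential smoothing corresponds to an MA(1) model for the differenced series, with a unit root at $\theta_*=0$.
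Consistency for stationary ARMA models is treated by \citet{Hannan} and, allowing noninvertibility, by \citet{Potscher}.
The rate $1/T$ at and near the unit root goes back to \citet{SB83} and \citet{DD}, and intermediate rates along moderate deviations from it appear in \citet{Yabe}.
\citet{DS} treat the initial value as a parameter.
The shape of our rate is thus anticipated by scalar limit theory.
We establish it through one nonasymptotic inequality for the global minimizer, without stationarity, under two moments, and for sampled distributions.

Finally, \citet{GHH} and \citet{AHO} observed that nonnegative scalar smoothing models degenerate by martingale convergence.
We use a quantitative version of this mechanism, applied to gaps between quantiles.

\section{Cross-Wasserstein Estimation}\label{sec:method}

We now specify the data and the estimator, and derive the representation on which the analysis rests.

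\subsection{Sampled Distributional Time Series}

\begin{definition}[Sampling Scheme]
Let $m\in\{1,2,\dots,\infty\}$.
For finite $m$, we observe two samples of size $m$ from each $\nu_t$, all draws being independent given $\F_\infty$.
Their empirical quantile functions are $Y_t^1$ and $Y_t^2$.
For $m=\infty$, we set $Y_t^1=Y_t^2=V_t$.
\end{definition}

Thus $m=1$ means two draws per period, and $m=\infty$ means exact observation.
If sample sizes vary over time, one may use $2m$ draws from each period.

\subsection{Estimating the Smoothing Parameter}

For $\theta\in[0,1]$, $u\in H$ and $j=1,2$, define the filters and their residuals by
\[
\hat U_0^j=u,\qquad \hat U_t^j=(1-\theta)\hat U_{t-1}^j+\theta Y_t^j,\qquad
e_t^j(\theta,u)=Y_t^j-\hat U_{t-1}^j .
\]

\begin{definition}[Minimum Cross-Wasserstein Estimator]
Let $\UU\subset\Q$ be nonempty, closed and convex.
The estimator $(\theta_T,u_T)$ is any measurable minimizer over $[0,1]\times\UU$ of
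\[
L_T(\theta,u):=\frac1T\sum_{t=1}^T\ip{e_t^1(\theta,u)}{e_t^2(\theta,u)} .
\]
\end{definition}

Minimizers exist by \eqref{eq:init} in the supplement.
A singleton $\UU$ fixes the initial distribution, whereas $\UU=\Q$ fits it to the data.
For $m=\infty$ and a singleton $\UU$, $L_T$ is exactly the loss of \citet{MJTC}.

\subsection{Error-Correction Representation under Sampling}

Let $f_{k,m}$ be the $\mathrm{Beta}(k,m+1-k)$ density, and define a linear operator on $H$ by
\[
(K_mf)(q):=\int_0^1 f(p)\,f_{\lceil mq\rceil,m}(p)\,dp,\qquad K_\infty f:=f .
\]
For a quantile function $V$, the step function $K_mV$ lists the expected order statistics of $m$ draws.
Put
\[
u_*:=K_mU_0,\qquad X_t:=K_mF_t,\qquad \eta_t^j:=Y_t^j-K_mV_t,\qquad
\omega_t^2:=\E\big[\|\eta_t^1\|^2\mid\F_\infty\big].
\]

\begin{proposition}[Sampled Error-Correction Form]\label{prop:form}
We have $K_m\Q\subset\Q$ and $|\int f|\le\|K_mf\|\le\|f\|$ for $f\in H$. Furthermore,
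\begin{equation}\label{eq:form}
Y_t^j=u_*+\theta_*\sum_{i<t}X_i+X_t+\eta_t^j .
\end{equation}
Given $\F_\infty$, the $\eta_t^j$ are independent and centered, and $\omega_t\le\sd(\nu_t)$.
For $m=\infty$ they vanish.
\end{proposition}

See Supplement~\ref{sup:form} for the proof.
Although $K_mV_t$ can be far from $V_t$, it obeys the WES recursion with the same $\theta_*$.

\section{Theoretical Analysis}\label{sec:theory}

Our conditions concern only the residuals $F_t$ in \eqref{eq:process}.
Throughout, $C$ denotes a universal constant that may change between occurrences.

\begin{assumption}[Martingale innovations]\label{as:md}
There is $\sigma<\infty$ such that, for all $t\ge1$ and $q\in(0,1)$,
\[
\E[F_t(q)\mid\F_{t-1}]=0,\qquad \E[F_t(q)^2\mid\F_{t-1}]\le\sigma^2 .
\]
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{as:nd}
Almost surely, $\liminf_{T}T^{-1}\sum_{t\le T}W_1(\mu_{t-1},\nu_t)>0$.
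\end{assumption}

Both follow from \eqref{eq:old}, with $\F_t$ generated by $\mathcal E_1,\dots,\mathcal E_t$.
The first is immediate.
For the second, H\"older's inequality gives $\E[\|F_t\|_{L^1}\mid\F_{t-1}]\ge\sigma_t^3/\sqrt\kappa$.
The martingale strong law and Jensen's inequality then bound the lower limit from below by $\bar\sigma^3/\sqrt\kappa$.
Unlike \eqref{eq:old}, the assumptions allow dependent maps, state-dependent variances and infinite moments of every order above two.

\subsection{Regularity of the Latent Distributions}

For finite $m$, two things could go wrong in \eqref{eq:form}.
The finite-rank operator $K_m$ could annihilate the innovations, and the noise level $\omega_t$ could grow quickly along the nonstationary path.
Monotonicity of quantile functions excludes both.
For nondecreasing $f$, define
\[
J(f):=\int_0^1\varphi(q)\{f(q)-f(1/2)\}\,dq\in[0,\infty],\qquad
\varphi(q):=\frac{2q-1}{2\sqrt{q(1-q)}} .
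\]
This is the functional $J_1$ of \citet{BL} in quantile form.
It is finite whenever the distribution has a moment of some order above two.

\begin{proposition}[Shape Stabilization]\label{prop:shape}
Let Assumption~\ref{as:md} hold and let $\theta_*>0$.
\begin{enumerate}
\item[(i)] The average $T^{-1}\sum_{t\le T}\|F_t-\int F_t\|_{L^1}$ has expectation at most $C\{\sigma\|U_0\|/(\theta_*\sqrt T)\}^{1/2}$ and tends to zero almost surely.
\item[(ii)] For $T\ge2$ and $x>0$,
\[
\PP\Big(\max_{t\le T}\sd(\nu_t)>x\Big)\le
\frac{\min\{J(U_0),\,C(\sigma+\|U_0\|\sqrt{\log T})\}}{\theta_*x}.
\]
\end{enumerate}
\end{proposition}

See Supplement~\ref{sup:shape} for the proof.
By part~(i), the innovations behave in the long run like translations, which $K_m$ preserves.

\subsection{Strong Consistency}

\begin{theorem}[Strong Consistency]\label{thm:strong}
Let Assumptions~\ref{as:md} and~\ref{as:nd} hold.
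Suppose that $m=\infty$ and $\theta_*\in[0,1]$, or that $1\le m<\infty$ and $\theta_*\in(0,1]$.
Then, for every choice of $\UU$,
\[
\theta_T\to\theta_*\quad\text{almost surely.}
\]
If $\theta_*>0$, this remains true when the search is restricted to any compact $\Omega\subset[0,1]$ containing $\theta_*$.
\end{theorem}

See Supplement~\ref{sup:strong} for the proof.
Taking $m=\infty$ and a singleton $\UU$ strengthens Theorem~2 of \citet{MJTC} for their own estimator.
Taking $m=1$ shows that, under their hypotheses and no others, two draws per period determine $\theta_*$.

The endpoint $\theta=0$ is handled by a deterministic fact.
For any data and any starting value, the ordinary Wasserstein loss multiplied by $(2-\theta)^2$ is nonincreasing in $\theta$.
Hence the loss cannot dip sharply near zero.

\subsection{Finite-Sample Accuracy}

Fix $\lambda\in(0,\sigma]$, $\tau\ge0$ and $\delta\in(0,1)$. Define
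\[
v^2:=\sigma^2+\tau^2,\qquad h:=\frac{v^2}{\lambda^2\sqrt\delta},\qquad
\rho:=\inf_{u\in\UU}\|u-u_*\|,
\]
and consider the event
\[
\G_T:=\Big\{\sum_{t\le T}\|X_t\|^2\ge\lambda^2T,\quad\max_{t\le T}\omega_t\le\tau\Big\},
\]
on which the signal is at least $\lambda$ and the noise at most $\tau$.
One can take $\tau=0$ when $m=\infty$, and $\rho=0$ when $\UU=\Q$.
The following bound replaces uniform convergence of the loss.

\begin{proposition}[Uniform Quadratic Growth]\label{prop:growth}
There is a universal $C_0\ge1$ with the following property.
Let Assumption~\ref{as:md} hold, and suppose $\theta_0:=C_0h^2/T\le1/2$.
On $\G_T$, outside an event of probability at most $\delta/2$,
\[
L_T(\theta,u)-L_T(\theta_*,u_*)\ge\lambda^2\Big\{\frac{(\theta-\theta_*)^2}{32\,\theta}-\frac{Ch^2}{T}\Big\}
\quad\text{for all }\theta\in[\theta_0,1],\ u\in H .
\]
\end{proposition}

\begin{theorem}[Finite-Sample Bound]\label{thm:finite}
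Let Assumption~\ref{as:md} hold, and let $T\ge1$, $1\le m\le\infty$ and $\theta_*\in[0,1]$ be arbitrary.
On $\G_T$, outside an event of probability at most $\delta$,
\begin{equation}\label{eq:main}
|\theta_T-\theta_*|\le C\bigg(h\sqrt{\frac{\theta_*}{T}}+\frac{h^3}{T}+\frac{h^2\rho}{v\sqrt T}\bigg).
\end{equation}
\end{theorem}

These are proved in Supplements~\ref{sup:growth} and~\ref{sup:finite}.
Bounding the probability of $\G_T$ turns \eqref{eq:main} into unconditional rates. Write
\[
r_T(\theta):=\sqrt{\theta/T}+1/T .
\]

\begin{corollary}[Rates]\label{cor:rates}
\begin{enumerate}
\item[(i)] Under the hypotheses of Theorem~\ref{thm:strong}, $\theta_T-\theta_*=O_p(T^{-1/2}\log^{3/2}T)$.
The logarithm can be dropped if $m=\infty$ or $J(U_0)<\infty$.
\item[(ii)] Let $\UU=\Q$, let Assumption~\ref{as:md} hold, and suppose $\E[\|X_t\|\mid\F_{t-1}]\ge2\lambda$ for all $t$.
If $m<\infty$, suppose also that $J(U_0)\le A$ and $\sd(\nu_t)\le A\sd(\mu_{t-1})$ for all $t$.
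Then there is $c=c(\delta,\sigma,\lambda,A)$ such that
\[
\PP\big(|\theta_T-\theta_*|>c\,r_T(\theta_*)\big)\le\delta
\quad\text{for all }T\ge1,\ 1\le m\le\infty,\ \theta_*\in[0,1].
\]
\end{enumerate}
\end{corollary}

See Supplement~\ref{sup:rates} for the proof.
The condition on $\sd(\nu_t)$ holds whenever the maps $\mathcal E_t$ are $A$-Lipschitz.
Part~(ii) covers every Gaussian shift model with $J(U_0)<\infty$, on taking $\lambda=\sigma/3$ and $A=\max\{1,J(U_0)\}$.

\subsection{Optimality}

\begin{theorem}[Local Minimax Lower Bound]\label{thm:lower}
Consider the Gaussian shift model with $U_0$ and $\sigma$ known.
For all $T\ge1$, $1\le m\le\infty$ and $\vartheta\in[0,1]$, every estimator $\hat\theta$ satisfies
\[
\sup_{\theta_*\in[0,1]:\ |\theta_*-\vartheta|\le r_T(\vartheta)/4}
\PP_{\theta_*}\big(|\hat\theta-\theta_*|\ge r_T(\vartheta)/8\big)\ge\frac38 .
\]
\end{theorem}

In this neighborhood $r_T(\theta_*)\le\frac32r_T(\vartheta)$, so the bound matches Corollary~\ref{cor:rates}(ii).
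Up to a constant factor, two draws per period thus achieve the best accuracy available from the complete distributions.
The last result shows what is lost by simplifying the procedure.

\begin{proposition}[Limits of Simpler Procedures]\label{prop:limits}
Consider the Gaussian shift model.
\begin{enumerate}
\item[(i)] \emph{No splitting.} Let $m<\infty$ and $\theta_*>0$, and suppose $\mu_0$ is not a point mass.
Then $\omega_t$ is a constant $\omega>0$.
For fixed $u\in\Q$, the minimizer over $[0,1]$ of the ordinary loss $T^{-1}\sum_t\|e_t^1(\theta,u)\|^2$ converges almost surely to
\[
\frac{2\theta_*}{\theta_*+\sqrt{(2-\theta_*)^2+4\omega^2/\sigma^2}}<\theta_* .
\]
\item[(ii)] \emph{One draw.} No estimator based on one draw per period is consistent for all $\theta_*\in(0,1)$, all $\sigma>0$ and all Gaussian $\mu_0$.
\item[(iii)] \emph{Fixed start.} Let $m=\infty$, $\theta_*=0$ and $\UU=\{u\}$, where $u\ne U_0$ and $\int u=\int U_0$.
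Then $\lim_{c\downarrow0}\liminf_T\PP(\theta_T\ge c/\sqrt T)=1$.
\end{enumerate}
\end{proposition}

The two results are proved in Supplements~\ref{sup:lower} and~\ref{sup:limits}.
The limit in (i) is the best weight for predicting the noisy empirical distributions, in analogy with \citet{Muth}.
It is useful for that purpose, but it is not the parameter of the latent process.
Part~(iii) shows that the last term of \eqref{eq:main} has the correct order in $T$.

\section{Conclusion}\label{sec:conclusion}

The WES parameter can be recovered without independence, fourth moments, a restricted search or exact observation.
Once the initial distribution is fitted, one estimator attains the minimax rate over the whole parameter interval, and two is the smallest number of draws for which this is possible.

Some questions remain.
Theorem~\ref{thm:strong} omits $\theta_*=0$ with finite $m$, where innovations may stay in the kernel of $K_m$ forever; that case is covered by Theorem~\ref{thm:finite} and Corollary~\ref{cor:rates}(ii) under their signal conditions.
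We do not claim that the dependence on $h$ in \eqref{eq:main}, or the logarithm in Corollary~\ref{cor:rates}(i), is optimal.
Our sampling scheme also assumes conditionally independent draws, so serial dependence within a period would need a further argument.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\LARGE\textbf{Supplementary Material}\end{center}

Supplement~\ref{sup:prelim} sets up notation and states four lemmas, which are proved in Supplement~\ref{sup:lemmas}.
Supplement~\ref{sup:main} proves the results of the main text.

\section{Preliminaries for Main Proofs}\label{sup:prelim}

\subsection{The Filter in Matrix Form}

We regard $X$, $Y^j$, $\eta^j$ and $e^j$ as elements of the Hilbert space $H^T$, on which real matrices act through the time index.
Terms with a nonpositive time index are zero.
We write $|\cdot|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.
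Let $B$ be the $T\times T$ backshift matrix, $(Bx)_t=x_{t-1}$.
With $b:=1-\theta$ and $d:=\theta-\theta_*$, put
\[
\Gamma_\theta:=B(I-bB)^{-1},\qquad
N_\theta:=I-\theta\Gamma_\theta=(I-B)(I-bB)^{-1},\qquad
\beta_\theta:=N_\theta\mathbf 1=(1,b,\dots,b^{T-1})^\top .
\]
We drop the subscript of $\Gamma_\theta$ and $\beta_\theta$ when it is clear, and write $N_*:=N_{\theta_*}$.

\begin{lemma}\label{lem:filter}
\begin{enumerate}
\item[(a)] For $\theta,\theta'\in[0,1]$, $N_\theta=(I-(\theta-\theta')\Gamma_\theta)N_{\theta'}$.
If $\theta'\le\theta$, then $\|I-(\theta-\theta')\Gamma_\theta\|_\op\le(2-\theta')/(2-\theta)$.
Hence $(2-\theta)\|N_\theta x\|$ is nonincreasing in $\theta$ for each $x\in H^T$, and $\|N_\theta\|_\op\le2$.
\item[(b)] For $\theta>0$, we have $\|\Gamma\|_\op\le1/\theta$, $\|\Gamma\|_F^2\le T/\theta$ and $1\le|\beta|^2\le1/\theta$.
If $\theta\ge1/T$, then $|\beta|^2\ge1/(3\theta)$.
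The derivatives of $\Gamma$, $N_\theta$ and $\beta$ in $\theta$ are $-\Gamma^2$, $-\Gamma N_\theta$ and $-\Gamma\beta$.
\item[(c)] For $x\in H^T$ and $g_\theta(x):=\sum_{t\le T}b^{T-t}x_t$,
\[
(1-b^2)\|\Gamma x\|^2=\|x\|^2+2b\ip{\Gamma x}{x}-\|g_\theta(x)\|^2 .
\]
\end{enumerate}
\end{lemma}

The filter recursion gives $Y_t^j-u=e_t^j+\theta\sum_{i<t}e_i^j$, that is, $e^j=N_\theta(Y^j-\mathbf 1u)$.
Likewise, \eqref{eq:form} reads $Y^j=\mathbf 1u_*+N_*^{-1}X+\eta^j$.
By Lemma~\ref{lem:filter}(a),
\begin{equation}\label{eq:res}
e^j(\theta,u)=(I-d\Gamma)X+N_\theta\eta^j-\beta(u-u_*).
\end{equation}
Set $S:=TL_T$, $S_*:=S(\theta_*,u_*)$ and $Q_T:=\sum_{t\le T}\|X_t\|^2$, and let
\[
\bar e:=\tfrac12(e^1+e^2),\qquad \xi:=\tfrac12(\eta^1+\eta^2),\qquad \zeta:=\tfrac12(\eta^1-\eta^2).
\]
Expanding in $u$ and completing the square gives
\begin{equation}\label{eq:init}
\begin{aligned}
S(\theta,u)-S(\theta,u_*)&=|\beta|^2\|u-u_*\|^2-2\ip{\beta^\top\bar e(\theta,u_*)}{u-u_*}\\
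&\ge-\|\beta^\top\bar e(\theta,u_*)\|^2/|\beta|^2 .
\end{aligned}
\end{equation}
Minimizing over $u\in\UU$ is thus a metric projection, and the minimum is continuous in $\theta$.
This proves that the estimator exists.
We denote by $u^\circ$ the point of $\UU$ nearest to $u_*$, so that $\|u^\circ-u_*\|=\rho$.

\begin{lemma}\label{lem:boundary}
Let $0<\theta_0\le1/2$ and $R:=(1-\theta_0)^{-2}\|\zeta\|^2-\|N_{\theta_0}\zeta\|^2$. Then
\begin{equation}\label{eq:R}
0\le R\le6\theta_0\|\zeta\|^2+2\theta_0\ip{\Gamma_{\theta_0}\zeta}{\zeta},
\end{equation}
and $S(\theta_0,u)\le S(\theta,u)/(1-\theta_0)+R$ for all $\theta\le\theta_0$ and $u\in H$.
Consequently, if $S(\theta_T,u_T)\le a+\Lambda$ for real numbers $a$ and $\Lambda$, then $\tilde\theta:=\max\{\theta_T,\theta_0\}$ satisfies
\begin{equation}\label{eq:lift}
S(\tilde\theta,u_T)\le a+2|\Lambda|+(2\theta_0|a|+R)\,1\{\theta_T<\theta_0\}.
\end{equation}
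\end{lemma}

\subsection{Moment and Maximal Inequalities}

By \emph{truncating at $\tau$} we mean replacing $\eta_t^j$ by $\eta_t^j1\{\omega_t\le\tau\}$ in \eqref{eq:form}.
This changes nothing up to time $T$ on the event $\{\max_{t\le T}\omega_t\le\tau\}$.
Since $\omega_t$ is $\F_\infty$-measurable, the truncated variables remain conditionally independent and centered.

\begin{lemma}\label{lem:moments}
Let Assumption~\ref{as:md} hold, truncate at $\tau$, and put $v^2=\sigma^2+\tau^2$.
Let each of $Z,Z'$ be one of the three sequences $X,\eta^1,\eta^2$, and let $M$ be a deterministic matrix with $T$ columns.
\begin{enumerate}
\item[(a)] $\E\|MZ\|^2\le v^2\|M\|_F^2$.
\item[(b)] Let $M$ be square. If $Z\ne Z'$, or if $M$ is strictly lower triangular, then $\ip{Z}{MZ'}$ has mean zero and second moment at most $v^4\|M\|_F^2$.
\item[(c)] If $i,l\ge0$ and $(Z,i)\ne(Z',l)$, then $\E\max_{T\le n}\big|\sum_{t\le T}\ip{Z_{t-i}}{Z'_{t-l}}\big|\le2v^2\sqrt n$.
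\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:max}
Let $Z(\theta)$, $\theta\in(0,1]$, be a Hilbert-valued process with continuously differentiable paths.
Suppose $\E\|Z(\theta)\|^2\le c^2$ and $\E\|\theta\,\partial_\theta Z(\theta)\|^2\le c^2$ for all $\theta$.
For a center $\theta_c\in(0,1]$, let $w(\theta):=\max\{\theta/\theta_c,\theta_c/\theta\}^{1/4}$.
Then $\E\sup_\theta\|Z(\theta)\|^2/w(\theta)^2\le11c^2$.
\end{lemma}

\section{Proofs of Supplement~\ref{sup:prelim}}\label{sup:lemmas}

\subsection{Proof of Lemma~\ref{lem:filter}}
\begin{proof}
(a) With $b'=1-\theta'$, we have $I-(\theta-\theta')\Gamma_\theta=(I-b'B)(I-bB)^{-1}$, which gives the identity.
For $\theta'<\theta$, this matrix is a finite section of the convolution operator with symbol $(1-b'z)/(1-bz)$.
On $|z|=1$, the squared modulus of the symbol is $(\theta'^2+b'x)/(\theta^2+bx)$, where $x=|1-z|^2\in[0,4]$.
This is nondecreasing in $x$ because $b'\theta^2\ge b\theta'^2$, and at $x=4$ it equals $(2-\theta')^2/(2-\theta)^2$.
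Parseval's identity gives the norm bound. The last claims follow, using $N_0=I$.

(b) The upper bounds follow from $\Gamma=\sum_{i\ge1}b^{i-1}B^i$ and $1-b^2\ge\theta$.
For $\theta\ge1/T$, we have $|\beta|^2=(1-b^{2T})/(1-b^2)\ge(1-e^{-2})/(2\theta)\ge1/(3\theta)$.
The derivatives follow from $\partial_\theta(I-bB)^{-1}=-\Gamma(I-bB)^{-1}$.

(c) Let $g_0=0$ and $g_t=bg_{t-1}+x_t$, so that $(\Gamma x)_t=g_{t-1}$ and $g_T=g_\theta(x)$.
Sum the identities $\|g_t\|^2=b^2\|g_{t-1}\|^2+2b\ip{g_{t-1}}{x_t}+\|x_t\|^2$ over $t\le T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:boundary}}
\begin{proof}
Since $(1-\theta_0/2)^2\ge1-\theta_0$, Lemma~\ref{lem:filter}(a) gives, for $\theta\le\theta_0$,
\[
\|\bar e(\theta_0,u)\|^2\le\frac{\|\bar e(\theta,u)\|^2}{1-\theta_0},\qquad
\|N_\theta\zeta\|^2\le\frac{\|\zeta\|^2}{1-\theta_0}.
\]
The second inequality at $\theta=\theta_0$ shows that $R\ge0$.
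Combining both with $S(\theta,u)=\|\bar e(\theta,u)\|^2-\|N_\theta\zeta\|^2$ gives the bound on $S(\theta_0,u)$.
Then \eqref{eq:lift} follows from $1/(1-\theta_0)\le1+2\theta_0\le2$.
For the upper bound in \eqref{eq:R}, use $(1-\theta_0)^{-2}\le1+6\theta_0$ and
$\|N_{\theta_0}\zeta\|^2\ge\|\zeta\|^2-2\theta_0\ip{\Gamma_{\theta_0}\zeta}{\zeta}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moments}}
\begin{proof}
By Assumption~\ref{as:md} and Proposition~\ref{prop:form}, each of the three sequences is a martingale difference sequence with conditional second moments at most $v^2$.
For $X$, the filtration is $(\F_t)$.
For $\eta^j$, it is generated by $\F_\infty$, the entire other noise sequence, and $\eta_1^j,\dots,\eta_t^j$.
Orthogonality of martingale differences gives (a).

If $(P_t)$ is square integrable and predictable for the filtration of $Z$, then $\sum_t\ip{Z_t}{P_t}$ is a centered martingale with second moment at most $v^2\sum_t\E\|P_t\|^2$.
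When $Z\ne Z'$, we may assume by symmetry, transposing $M$ if needed, that $Z$ is a noise sequence; all of $Z'$ is then known at time zero.
When $Z=Z'$, predictability follows in (b) from strict triangularity and in (c) by assuming $i<l$.
Now (b) follows from (a), and (c) from Doob's $L^2$ inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:max}}
\begin{proof}
Put $x_c=\log\theta_c$ and $f(x)=\|Z(e^x)\|^2e^{-|x-x_c|/2}$ for $x\le0$.
By the Cauchy--Schwarz inequality, $\E|f'(x)|\le\frac52c^2e^{-|x-x_c|/2}$ for $x\ne x_c$.
Take expectations in $\sup f\le f(x_c)+\int|f'|$.
\end{proof}

\section{Main Proofs}\label{sup:main}

\subsection{Proof of Proposition~\ref{prop:form}}\label{sup:form}
\begin{proof}
The case $m=\infty$ is immediate, so let $m<\infty$.
The densities $f_{1,m},\dots,f_{m,m}$ average to one.
Hence $\int K_mf=\int f$, and Jensen's inequality gives both norm bounds.
The $k$th order statistic of $m$ draws from a quantile function $V$ has the law of $V$ evaluated at a $\mathrm{Beta}(k,m+1-k)$ variable.
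So $K_mV$ is the expected empirical quantile function, and it lies in $\Q$.
Solving \eqref{eq:process} and applying $K_m$ gives \eqref{eq:form}.
Conditional independence is inherited from the draws.
Finally, the mean minimizes expected squared distance, so
$\omega_t^2\le\E[\|Y_t^1-\int V_t\|^2\mid\F_\infty]=\sd(\nu_t)^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shape}}\label{sup:shape}
\begin{proof}
\textbf{Part (i).}
Fix $q<q'$. The gap $D_t:=U_t(q')-U_t(q)$ is a nonnegative martingale.
Let $\Sigma^2:=\sum_{t\le T}(D_t-D_{t-1})^2$.
The weak-type inequality of \citet{Burk} states that $x\PP(\Sigma>x)\le3\sup_t\E|D_t|$ for every martingale and $x>0$; here the right side is $3D_0$.
Also $\E\Sigma^2\le a^2$ with $a:=2\theta_*\sigma\sqrt T$, so $\PP(\Sigma>x)\le\min\{1,a^2/x^2\}$.
Taking the geometric mean of the two tail bounds,
\[
\E\Sigma\le\int_0^\infty\sqrt{3D_0/x}\,\min\{1,a/x\}\,dx=4\sqrt{3D_0a}.
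\]
By the Cauchy--Schwarz inequality,
\[
\E\,\frac1T\sum_{t\le T}|F_t(q')-F_t(q)|\le\frac{\E\Sigma}{\theta_*\sqrt T}
\le C\Big(\frac{\sigma D_0}{\theta_*\sqrt T}\Big)^{1/2}.
\]
Integrate over $(q,q')$, using $\|F_t-\int F_t\|_{L^1}\le\iint|F_t(q')-F_t(q)|$, Jensen's inequality and $\iint|U_0(q')-U_0(q)|\le2\|U_0\|$.
This proves the expectation bound.
The bound is summable along $T=2^k$, and for $2^{k-1}<T\le2^k$ the average is at most twice its value at $2^k$.
Almost sure convergence follows.

\medskip\noindent\textbf{Part (ii).}
Nondecreasing functions on $(0,1)$ have nonnegative covariance.
Since $U_t=(1-\theta_*)U_{t-1}+\theta_*V_t$, we get $\theta_*\sd(V_t)\le\sd(U_t)$.
It therefore suffices to bound $\sd(U_t)$.

For the step function $1_{(p,1)}$, both $\sd$ and $J$ equal $\sqrt{p(1-p)}$, and neither functional changes when a constant is added.
Up to a constant and a null set, a bounded nondecreasing function is a positive mixture of such steps.
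Minkowski's inequality and monotone truncation thus give $\sd(f)\le J(f)$ on $\Q$.
If $J(U_0)<\infty$, Tonelli's theorem shows that $J(U_t)$ is a nonnegative martingale.
Doob's maximal inequality then yields
\begin{equation}\label{eq:ville}
\PP\Big(\sup_{t\ge0}\sd(U_t)>x\Big)\le J(U_0)/x ,
\end{equation}
and this also holds when $\theta_*=0$.

For the other bound, let $\epsilon=1/T$.
Let $U_t^\epsilon(q)$ be the value of $U_t$ at the point of $[\epsilon,1-\epsilon]$ nearest to $q$.
Then $\sd(U_t)\le J(U_t^\epsilon)+\|U_t-U_t^\epsilon\|$.
The first term is a nonnegative martingale starting from
\[
J(U_0^\epsilon)=\int_\epsilon^{1-\epsilon}\varphi U_0+\sqrt{\epsilon(1-\epsilon)}\,\{U_0(1-\epsilon)-U_0(\epsilon)\}
\le C\|U_0\|\sqrt{\log T}.
\]
Here we used $\int_\epsilon^{1-\epsilon}\varphi^2\le\log T$ and the bound $\max\{U_0(1-\epsilon),-U_0(\epsilon)\}\le\|U_0\|/\sqrt\epsilon$, which follows from monotonicity.
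The process $U_t-U_t^\epsilon$ is an $H$-valued martingale supported on a set of length $2\epsilon$, so
\[
\E\|U_T-U_T^\epsilon\|^2\le\|U_0-U_0(1/2)\|^2+2\epsilon\cdot4\sigma^2T\le9\|U_0\|^2+8\sigma^2 .
\]
Doob's maximal inequality, applied to each term at level $x/2$, finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}\label{sup:strong}
\begin{proof}
\textbf{Step 1: Signal and noise.}
If $m=\infty$, then $\|X_t\|\ge\|F_t\|_{L^1}$.
If $m<\infty$, then $\|X_t\|\ge|\int F_t|\ge\|F_t\|_{L^1}-\|F_t-\int F_t\|_{L^1}$.
Assumption~\ref{as:nd}, Proposition~\ref{prop:shape}(i) and the Cauchy--Schwarz inequality give, in both cases,
\begin{equation}\label{eq:signal}
\liminf_TQ_T/T>0\quad\text{almost surely.}
\end{equation}
Let $n=2^k$ with $k\ge6$, and put $\theta_0=n^{-1/6}\le1/2$.
For this $n$, truncate at $\tau=k^2/\theta_*$ if $m<\infty$ and at $\tau=0$ if $m=\infty$.
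By Proposition~\ref{prop:shape}(ii), $\PP(\max_{t\le n}\omega_t>\tau)=O(k^{-3/2})$.
By the Borel--Cantelli lemma, almost surely the truncation has no effect up to time $n$ once $k$ is large.

\medskip\noindent\textbf{Step 2: The loss on $[\theta_0,1]$.}
By \eqref{eq:res}, $e_t^j(\theta,u_*)=\sum_{i\ge0}(c_iX_{t-i}+c_i'\eta^j_{t-i})$, where $c_0=c_0'=1$ and, for $i\ge1$, $c_i=-db^{i-1}$ and $c_i'=-\theta b^{i-1}$.
For $\theta\ge\theta_0$, both coefficients are bounded in modulus by $p_i:=(1-\theta_0)^{\max\{i-1,0\}}$, and $\sum_ip_i\le2/\theta_0$.
With $Z,Z'$ ranging over $X,\eta^1,\eta^2$, define
\[
E_n:=\sum_{(Z,i)\ne(Z',l)}p_ip_l\max_{T\le n}\Big|\sum_{t\le T}\ip{Z_{t-i}}{Z'_{t-l}}\Big|,\qquad
G_n:=\sum_{t\le n}(1-\theta_0)^{t-1}\sum_{Z,i}p_i\|Z_{t-i}\| .
\]
Lemma~\ref{lem:moments}(c) gives $\E E_n\le Cv^2\sqrt n/\theta_0^2=Cv^2n^{5/6}$.
Minkowski's inequality gives $\E G_n^2\le Cv^2/\theta_0^4=Cv^2n^{2/3}$.
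In the expansion of $\ip{e^1}{e^2}$, only terms of $X$ are paired with themselves.
Hence, for all $T\le n$ and $\theta\ge\theta_0$,
\[
\Big|S(\theta,u_*)-Q_T-d^2\sum_{i\ge1}b^{2(i-1)}Q_{T-i}\Big|\le E_n,\qquad
\|\beta^\top\bar e(\theta,u_*)\|\le G_n .
\]
The series lies between $Q_{T-1}$ and $Q_n/\theta_0$.
By \eqref{eq:init}, for every $u\in H$,
\begin{equation}\label{eq:lower}
S(\theta,u)\ge Q_T+(\theta-\theta_*)^2Q_{T-1}-E_n-G_n^2 .
\end{equation}
At $\theta^\circ:=\max\{\theta_*,\theta_0\}$ we have $|d|\le\theta_0$, so the same estimates give
\begin{equation}\label{eq:upper}
S(\theta_T,u_T)\le S(\theta^\circ,u^\circ)\le Q_T+\Lambda_n,\qquad
\Lambda_n:=\theta_0Q_n+E_n+G_n^2+2\rho^2/\theta_0 .
\end{equation}

\medskip\noindent\textbf{Step 3: The boundary.}
Expanding the inner product in \eqref{eq:R} gives $R\le6\theta_0\sum_{t\le n}\|\zeta_t\|^2+E_n$ for all $T\le n$.
Apply \eqref{eq:lift} to \eqref{eq:upper} with $a=Q_T$, and then use \eqref{eq:lower} at $\tilde\theta$.
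For all $T\le n$,
\[
(\tilde\theta-\theta_*)^2Q_{T-1}\le\Xi_n:=2E_n+G_n^2+2\Lambda_n+2\theta_0Q_n+6\theta_0\sum_{t\le n}\|\zeta_t\|^2 .
\]
We have $\E\Xi_n\le C(v^2+\rho^2)n^{5/6}=O(k^4n^{5/6})$.
By Markov's inequality and the Borel--Cantelli lemma, almost surely $\Xi_n\le n^{11/12}$ for large $k$.
For each $T$, choose $n$ with $n/2<T\le n$.
Then \eqref{eq:signal} gives $\tilde\theta\to\theta_*$, while $|\theta_T-\tilde\theta|\le\theta_0\to0$.

Minimality was used only in \eqref{eq:upper}.
If $\theta_*>0$, then $\theta^\circ=\theta_*$ for large $n$, so the proof applies to any compact $\Omega$ containing $\theta_*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:growth}}\label{sup:growth}
\begin{proof}
Truncate at $\tau$. We repeatedly use $h\ge1$, $v^2/\sqrt\delta=\lambda^2h$ and $v^2/\delta\le\lambda^2h^2$.

\medskip\noindent\textbf{Step 1: An exact expansion.}
By \eqref{eq:res} and Lemma~\ref{lem:filter}(a), $e^j(\theta,u_*)=(I-d\Gamma)(X+N_*\eta^j)$. Thus
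\[
S(\theta,u_*)-S_*=d\,\ip{X+N_*\eta^1}{M(X+N_*\eta^2)},\qquad M:=d\Gamma^\top\Gamma-\Gamma-\Gamma^\top .
\]
The matrix $M$ is symmetric, and $-MN_*=\Gamma^\top N_\theta+\Gamma N_*=:D$. Therefore
\begin{equation}\label{eq:exp}
\begin{gathered}
S(\theta,u_*)-S_*=d^2\|\Gamma X\|^2-d\,\Psi(\theta),\\
\Psi(\theta):=2\ip{X}{\Gamma X}+\ip{X}{D(\eta^1+\eta^2)}+\ip{\eta^1}{N_*^\top D\eta^2}.
\end{gathered}
\end{equation}

\medskip\noindent\textbf{Step 2: Uniform bounds.}
Consider the five processes
\begin{gather*}
Z_1=\frac{\sqrt\theta\,\ip{X}{\Gamma X}}{v^2\sqrt T},\qquad
Z_2=\frac{\sqrt\theta\,g_\theta(X)}{v},\qquad
Z_3=\frac{\theta^{3/2}\beta^\top\Gamma X}{v},\\
Z_4=\frac{\sqrt\theta\,\Psi(\theta)}{v^2\sqrt T},\qquad
Z_5=\frac{\sqrt\theta\,\beta^\top(X+N_\theta\xi)}{v}.
\end{gather*}
Each is a normalized sum of forms covered by Lemma~\ref{lem:moments}(a) or (b).
The coefficient arrays are products of $\Gamma$, $N_\theta$, $N_*$, $\beta$ and their transposes, with $\beta$ reversed in $Z_2$.
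Bound one factor in Frobenius norm, namely $\Gamma$ in $Z_1,Z_4$ and $\beta$ otherwise, and bound the remaining factors in operator norm.
Lemma~\ref{lem:filter} gives $\E\|Z_i\|^2\le C$.
Applying $\theta\partial_\theta$ to $\Gamma$, $N_\theta$ or $\beta$ multiplies it by $-\theta\Gamma$, whose operator norm is at most one, and $\Gamma^2$ is still strictly lower triangular.
So $\E\|\theta\partial_\theta Z_i\|^2\le C$ as well.

Apply Lemma~\ref{lem:max} with center $\theta_0$ for $i\le3$, and with center $\theta_c:=\max\{\theta_*,\theta_0\}$ and corresponding weight $w$ for $i=4,5$.
By Markov's inequality, with probability at least $1-\delta/2$, for all $\theta\in[\theta_0,1]$,
\[
\|Z_i\|\le C\delta^{-1/2}(\theta/\theta_0)^{1/4}\quad(i\le3),\qquad
\|Z_i\|\le C\delta^{-1/2}w(\theta)\quad(i=4,5).
\]
Here $C$ does not depend on $C_0$. We work on the intersection of this event with $\G_T$.

\medskip\noindent\textbf{Step 3: Curvature.}
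The first three bounds give, for $\theta\ge\theta_0$,
\[
|\ip{X}{\Gamma X}|\le C\lambda^2h\sqrt{\frac{T}{\theta_0}}=\frac{C\lambda^2T}{\sqrt{C_0}},\qquad
\|g_\theta(X)\|^2+\theta^2\|\beta^\top\Gamma X\|^2\le\frac{C\lambda^2h^2}{\theta_0}=\frac{C\lambda^2T}{C_0}.
\]
Choose $C_0$ so that both right sides are at most $\lambda^2T/48$.
Since $\|X\|^2\ge\lambda^2T$ and $1-b^2\le2\theta$, Lemma~\ref{lem:filter}(c) gives $\|\Gamma X\|^2\ge\lambda^2T/(4\theta)$. Hence
\begin{equation}\label{eq:curv}
\|\Gamma X\|^2-6\theta\|\beta^\top\Gamma X\|^2\ge\frac{\lambda^2T}{8\theta}.
\end{equation}

\medskip\noindent\textbf{Step 4: Conclusion.}
We have $\bar e(\theta,u_*)=X+N_\theta\xi-d\Gamma X$, and $|\beta|^{-2}\le3\theta$ because $\theta\ge\theta_0\ge1/T$.
So \eqref{eq:init} gives
\[
S(\theta,u)\ge S(\theta,u_*)-6v^2\|Z_5\|^2-6\theta d^2\|\beta^\top\Gamma X\|^2 .
\]
Put $y:=|d|\sqrt{T/\theta}$. By \eqref{eq:exp}, \eqref{eq:curv} and the bounds on $Z_4$ and $Z_5$,
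\[
\lambda^{-2}\{S(\theta,u)-S_*\}\ge y^2/8-Chwy-Ch^2w^2\ge y^2/16-Ch^2w^2 .
\]
For $\theta\ge\theta_0$ we have $|\theta-\theta_c|\le|d|$, and therefore
\[
w^2-1\le w^2-w^{-2}=\frac{|\theta-\theta_c|}{\sqrt{\theta\theta_c}}\le\frac{y}{\sqrt{T\theta_0}}\le\frac yh .
\]
Thus $h^2w^2\le h^2+hy$, and the lower bound is at least $y^2/32-Ch^2$. Divide by $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{sup:finite}
\begin{proof}
Truncate at $\tau$, and let $\theta_0=C_0h^2/T$ and $z:=\rho/(v\sqrt T)$.
If $\theta_0>1/2$ or $z>1$, then \eqref{eq:main} is trivial for large $C$. Otherwise, put
\[
\theta^\circ:=\max\{\theta_*,z\},\qquad \Lambda:=S(\theta^\circ,u^\circ)-S_*,\qquad
\chi:=z\sqrt{T/\theta^\circ}=\rho/(v\sqrt{\theta^\circ}),
\]
with $\chi=0$ if $\rho=0$. Note that $\chi\sqrt{\theta_*/T}\le z$ and $\chi^2/T\le z$.

We first show that
\begin{equation}\label{eq:Lambda}
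\E|\Lambda|\le Cv^2(1+\chi^2).
\end{equation}
If $\rho=0$, then $\Lambda=0$.
Otherwise, evaluate \eqref{eq:init} and \eqref{eq:exp} at $\theta^\circ>0$, where $0\le d\le z$:
\[
|\Lambda|\le z^2\|\Gamma X\|^2+z|\Psi|+|\beta|^2\rho^2
+2\rho\|\beta^\top(X+N_{\theta^\circ}\xi)\|+2\rho z|\beta|\,\|\Gamma X\| .
\]
By Lemmas~\ref{lem:filter} and~\ref{lem:moments}, the five expectations are at most $v^2\chi^2$, $Cv^2\chi$, $v^2\chi^2$, $Cv^2\chi$ and $2v^2\chi^2$.
This proves \eqref{eq:Lambda}.

Lemma~\ref{lem:moments}(a) gives $\E|S_*|\le Cv^2T$.
By \eqref{eq:R} and Lemma~\ref{lem:moments}(b), the nonnegative variable $R$ has mean at most $6\theta_0v^2T$.
By Markov's inequality, with probability at least $1-\delta/2$,
\[
|\Lambda|\le C\lambda^2h^2(1+\chi^2),\qquad 2\theta_0|S_*|+R\le C\lambda^2h^4 .
\]
Intersect this event with $\G_T$ and with the event of Proposition~\ref{prop:growth}.
Minimality gives $S(\theta_T,u_T)\le S_*+\Lambda$.
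Combining \eqref{eq:lift} with Proposition~\ref{prop:growth} at $\tilde\theta$, we obtain
\[
y:=|\tilde\theta-\theta_*|\sqrt{T/\tilde\theta}\le C\big(h(1+\chi)+h^2\,1\{\theta_T<\theta_0\}\big).
\]
If $\theta_T\ge\theta_0$, then $|\theta_T-\theta_*|^2\le y^2(\theta_*+|\theta_T-\theta_*|)/T$, so
\[
|\theta_T-\theta_*|\le y\sqrt{\theta_*/T}+y^2/T\le C\big(h\sqrt{\theta_*/T}+h^2/T+h^2z\big).
\]
If $\theta_T<\theta_0$, then, using $\chi\le1+\chi^2$,
\[
|\theta_T-\theta_*|\le\theta_0+y\sqrt{\theta_0/T}\le C(h^3+h^2\chi)/T\le C(h^3/T+h^2z).
\]
Either bound implies \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}\label{sup:rates}
\begin{proof}
\textbf{Part (i).}
Fix $\delta$. By \eqref{eq:signal}, some $\lambda\in(0,\sigma]$ satisfies $\PP(Q_T<\lambda^2T)\le\delta$ for all large $T$.
If $m=\infty$, take $\tau=0$.
Otherwise, Proposition~\ref{prop:shape}(ii) gives $\PP(\max_{t\le T}\omega_t>\tau)\le\delta$ with $\tau=O(\sqrt{\log T})$, and with a constant $\tau$ if $J(U_0)<\infty$.
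The right side of \eqref{eq:main} is $O(v^3/\sqrt T+v^6/T)$, which gives the stated rates.

\medskip\noindent\textbf{Part (ii).}
Here $\rho=0$, because $u_*\in\Q$.
The variables $\|X_t\|-\E[\|X_t\|\mid\F_{t-1}]$ are martingale differences with variance at most $\sigma^2$.
By the Cauchy--Schwarz and Chebyshev inequalities,
\[
\PP(Q_T<\lambda^2T)\le\PP\Big(\sum_{t\le T}\|X_t\|<\lambda T\Big)\le\frac{\sigma^2}{\lambda^2T}.
\]
We may assume $A\ge1$. By \eqref{eq:ville}, $\PP(\sup_t\omega_t>\tau)\le A^2/\tau$.
For $T\ge T_0:=3\sigma^2/(\lambda^2\delta)$, apply Theorem~\ref{thm:finite} with $\tau=3A^2/\delta$ and with $\delta/3$ in place of $\delta$.
For $T<T_0$, the claim is trivial once $c\ge T_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sup:lower}
\begin{proof}
We use Le Cam's two-point method.
The draws are generated from $\nu_1,\dots,\nu_T$ by a mechanism that does not involve $\theta_*$, so it suffices to treat $m=\infty$.
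The data are then equivalent to the vector $N_*^{-1}\varepsilon\in\R^T$.
Write $r=r_T(\vartheta)\le2$, and choose $\vartheta'\in[0,1]$ with $|\vartheta'-\vartheta|=r/4$.
We have $\det N_\theta=1$, $\operatorname{tr}\Gamma_\vartheta=0$ and $\|\Gamma_\vartheta\|_F^2\le\min\{T/\vartheta,T^2\}\le4/r^2$. Hence
\[
\mathrm{KL}(\PP_{\vartheta'}\,\|\,\PP_\vartheta)
=\tfrac12\big(\|N_\vartheta N_{\vartheta'}^{-1}\|_F^2-T\big)
=\tfrac12(\vartheta-\vartheta')^2\|\Gamma_\vartheta\|_F^2\le\tfrac18 .
\]
By Pinsker's inequality, the total variation distance is at most $1/4$.
The events $\{|\hat\theta-\vartheta|<r/8\}$ and $\{|\hat\theta-\vartheta'|<r/8\}$ are disjoint, so the two error probabilities sum to at least $3/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}\label{sup:limits}
\begin{proof}
\textbf{Part (i).}
Each $\nu_t$ is a translate of $\mu_0$.
So $X_t=\varepsilon_t$, and the $\eta_t^1$ are i.i.d.\ and independent of $X$.
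Their second moment $\omega^2$ is positive because $\mu_0$ is not a point mass.
Fix $\theta\in(0,1]$.
By \eqref{eq:res}, $e_t^1(\theta,u)$ differs from a stationary ergodic linear process by a geometrically decaying term.
By the ergodic theorem, the loss converges almost surely to
\[
\ell(\theta)=\sigma^2+\frac{\sigma^2(\theta-\theta_*)^2}{\theta(2-\theta)}+\frac{2\omega^2}{2-\theta}
=\frac{\sigma^2}{2}\Big\{\frac{\theta_*^2}{\theta}+\frac{(2-\theta_*)^2+4\omega^2/\sigma^2}{2-\theta}\Big\}.
\]
This function is strictly convex and has the stated minimizer.
By Lemma~\ref{lem:filter}(a), the loss multiplied by $(2-\theta)^2$ is nonincreasing.
Convergence at rational points therefore implies uniform convergence on each interval $[\theta_1,1]$ with $\theta_1>0$.
The same monotonicity shows that the loss on $[0,\theta_1]$ is at least a quarter of its value at $\theta_1$.
Since $\ell(\theta_1)\to\infty$ as $\theta_1\downarrow0$, the minimizers converge to the minimizer of $\ell$.

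\medskip\noindent\textbf{Part (ii).}
Let $\mu_0=N(c,s^2)$, and give $c$ a $N(0,\gamma^2)$ prior.
Under the resulting mixture, the observed draws form a centered Gaussian sequence with covariance
\[
\sigma^2\theta_*^2\min\{t,t'\}+\{\gamma^2+\sigma^2\theta_*(1-\theta_*)\}+\{s^2+\sigma^2(1-\theta_*)\}\,1\{t=t'\}.
\]
For two distinct values of $\theta_*\in(0,1)$, choose the two values of $\sigma$ so that $\sigma\theta_*$ agrees.
Then choose positive values of $\gamma$ and $s$ so that the two expressions in braces agree.
The two mixtures have the same law.
By dominated convergence, an estimator consistent for every $c$ would converge in probability under this law to both values of $\theta_*$, which is impossible.

\medskip\noindent\textbf{Part (iii).}
The residuals at $u_*=U_0$ are constant functions, and $u-u_*$ is orthogonal to constants.
So \eqref{eq:init} gives $S(\theta,u)=S(\theta,u_*)+\rho^2|\beta_\theta|^2$, with $\rho>0$.
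Take $\lambda=\sigma/2$ and $\tau=0$, so that $\PP(\G_T)\to1$ and $R=0$.
For fixed $\delta$ and $\theta_0=C_0h^2/T$, we have $\theta_0S_*=O_p(1)$.
Proposition~\ref{prop:growth} and Lemma~\ref{lem:boundary} therefore give $\inf_\theta S(\theta,u_*)\ge S_*-O_p(1)$.
On the other hand, \eqref{eq:Lambda} with $\chi^2=\rho\sqrt T/\sigma$ gives $S(\theta_T,u)\le S_*+O_p(\sqrt T)$.
Hence $|\beta_{\theta_T}|^2=O_p(\sqrt T)$.
Since $|\beta_\theta|$ is nonincreasing in $\theta$, Lemma~\ref{lem:filter}(b) gives $|\beta_\theta|^2\ge\frac13\min\{1/\theta,T\}$, and the claim follows.
\end{proof}

\end{document}
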